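# Sharp Edge Privacy Thresholds for Node-Level Inference in Jittered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jittering releases an edge $\pi$-differentially private copy of a network with $p$ nodes by flipping edges at random. In the $\beta$-model, the moment estimator of Chang et al. (2024) changes its behavior at $\pi\asymp p^{-1/4}$ and is known to be consistent down to about $p^{-1/3}$. We show that these two exponents, together with $p^{-1/2}$, are the sharp thresholds for model-free inference about a node.

Let $\pi\to0$, let the network be arbitrary, and let the target be a fixed linear combination of rooted subgraph densities that involves the node's own edges. The minimax error is of order $\min\{1,\pi^{-1}p^{-1/2}\}$. In the range $\pi\gg p^{-1/2}$, an estimator can match an oracle who knows every edge away from the node if and only if $\pi\gg p^{-a}$. Here $a=1/4$, $1/3$ or $1/2$ according as the nearest triangle in the subgraphs is at distance zero, one, or at least two from the root. For $p^{-1/2}\ll\pi\ll p^{-a}$, uniformly valid Wald inference at the minimax rate is impossible. A polylogarithmic factor above the threshold, we obtain simultaneous confidence intervals for all nodes, provided their variances are nondegenerate. Our estimator runs in polynomial time when the subgraphs contain no 4-clique, and uses exhaustive search otherwise.

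## 1. Introduction.

Differential privacy (Dwork et al., 2006) limits what a data release reveals about any single record. In a network the sensitive records are often the edges. A curator who protects them needs to know which analyses remain possible at a given privacy level.

One approach is to publish noisy summaries chosen in advance. For the $\beta$-model (Chatterjee, Diaconis and Sly, 2011), Karwa and Slavković (2016) release noisy degrees, and Mandal and Nandy (2026) establish minimax rates for such releases. Another approach is jittering (Karwa, Krivitsky and Slavković, 2017), which publishes a noisy copy of the whole network. Its attraction is that the analyst may choose the statistic later, and need not trust a model chosen by the curator.

Chang et al. (2024) studied jittering when the privacy level $\pi$ tends to zero. They estimate the $\beta$-model parameter of a node from counts of triples containing it. Their estimator has error of order $\pi^{-1}p^{-1/2}$ for $\pi\gg p^{-1/4}$. At $\pi\asymp p^{-1/4}$ a second variance component appears, and it dominates until $\pi$ reaches about $p^{-1/3}$. That analysis concerns one estimator in one model. It leaves open whether the phase transition belongs to the estimator or to the release, and what happens for the other node statistics that jittering is meant to support.

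We answer both questions for every fixed linear combination of rooted subgraph densities, with no model for the network. Our contributions are as follows.

- First, the minimax rate has no phase transition before consistency is lost. It is $\min\{1,\pi^{-1}p^{-1/2}\}$ for every such statistic that involves the node's own edges (Theorem 1).

- Second, inference does have a phase transition, and we locate it for every such statistic (Theorems 2 and 3). An asymptotically linear estimator with the oracle's influence function exists exactly when $\pi$ is of larger order than the threshold below.

| Distance from the root to a triangle | Examples | Threshold |
|---|---|---|
| $0$ | triangles or cliques containing the node | $p^{-1/4}$ |
| $1$ | triangles attached to the node's neighbors | $p^{-1/3}$ |
| at least $2$, or no triangle | degree, rooted trees, longer cycles | $p^{-1/2}$ |

- Third, a polylogarithmic factor above the threshold, and under nondegenerate variances, we give simultaneous confidence intervals for all $p$ nodes. They use a plug-in variance and an explicit critical value (Theorem 4).

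- Finally, the transition at $p^{-1/4}$ is unavoidable for the model-free version of the parameter in Chang et al. (2024). At the critical level, and near the $\beta$-model with all parameters zero, their estimator has the smallest variance among estimators that are regular under a local misspecification (Theorem 5).

The gain over the method of moments grows with the subgraph. For cliques of $r\ge3$ nodes containing the root, the unbiased moment estimator has an orthogonal component of order $\pi^{-r(r-1)/2}p^{-(r-1)/2}$. In mean square, it therefore needs $\pi\gg p^{-1/r}$ for consistency and $\pi\gg p^{-1/(r+1)}$ to match the oracle. The true thresholds are $p^{-1/2}$ and $p^{-1/4}$ for every $r$.

Network-wide subgraph densities under edge noise were studied by Chang, Kolaczyk and Yao (2022) and MacDonald and Kolaczyk (2026). Locally private subgraph counting was studied by Imola, Murakami and Chaudhuri (2021), Eden et al. (2023), Suppakitpaisarn et al. (2025) and Chen and Peng (2026). These papers also concern network-wide counts, and their matching bounds for subgraphs with triangles are for a fixed privacy level. Maugis (2020) proves central limit theorems for rooted densities without privacy noise. Our errors are measured on the scale of densities, so the results are mainly informative for dense networks.

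Several ingredients come from earlier work. Correcting a pilot estimate by higher-order terms is standard in functional estimation (Robins et al., 2008), and Chen and Peng (2026) use an interactive form of it. Fitting a bounded graph to a noisy one appears in Gupta, Roth and Ullman (2012). Our lower bounds use the second-moment method for spiked matrices (Perry et al., 2018) and the excess of triangles in geometric graphs (Bubeck et al., 2016; Liu and Rácz, 2023). The main new steps are a counting lemma that removes every term involving four or more vertices, and an information bound showing that the release can hide whether a node's neighborhood is the set that carries a latent geometry.

Section 2 describes the release. Section 3 presents the estimator and the thresholds. Section 4 treats simultaneous inference, and Section 5 returns to the $\beta$-model. All proofs are in the supplement that follows.

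*Notation.* We write $[k]=\{1,\dots,k\}$, $n=p-1$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable. For $n\times n$ matrices, $\langle B,U\rangle=n^{-2}\sum_{i,j}B_{ij}U_{ij}$ and $|U|_2^2=\langle U,U\rangle$. The standard normal distribution function is $\Phi$. We write $a_p\ll b_p$ if $a_p/b_p\to0$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the target statistic but not on $p$ or the network. Throughout, $p\to\infty$ and $\pi\to0$.

## 2. Edge differential privacy.

### 2.1. Jittering.

Let $\mathcal X_p$ be the set of adjacency matrices of simple undirected networks on $[p]$. A release is edge $\pi$-differentially private if changing one edge changes the probability of any event by a factor of at most $e^\pi$.

Given $X\in\mathcal X_p$, jittering produces $Z$ by flipping each $X_{ij}$, $i<j$, independently with probability $\alpha=1/(1+e^\pi)$. This release is edge $\pi$-differentially private. Put $\gamma=1-2\alpha$ and
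$$Y_{ij}=\frac{Z_{ij}-\alpha}{\gamma}=X_{ij}+W_{ij}\quad(i\ne j),\qquad Y_{ii}=0.$$
The variables $W_{ij}$, $i<j$, are independent and centered. They are bounded by $1/\gamma$ and have variance $\sigma^2=\alpha(1-\alpha)/\gamma^2$. We have $\gamma\asymp\pi\asymp1/\sigma$. The basic scale of error is
$$\rho=\frac{\sigma}{\sqrt n}\asymp\frac1{\pi\sqrt p}.$$

### 2.2. Splitting the release.

Let $Q_0,Q_1$ be two laws with $e^{-\pi}Q_0\le Q_1\le e^\pi Q_0$. Given a jittered bit $z$, draw from
$$\frac{(1-\alpha)Q_z-\alpha Q_{1-z}}{\gamma}.\tag{2.1}$$
This is a probability law. If the original bit was $b$, the draw has law $Q_b$. The construction is known; see Kairouz, Oh and Viswanath (2015) and the graph cloning of Brennan, Bresler and Huleihel (2018).

Take $Q_b$ to be the law of four independent jitterings of $b$ at level $\pi/4$. The analyst can then turn any part of $Z$ into four independent releases at level $\pi/4$, with no further access to $X$.

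## 3. Differentially private inference for local statistics.

### 3.1. Local statistics and the oracle.

A *rooted motif* $H$ is a simple graph on $\{0\}\cup[k]$, $k\geq1$, with root $0$ and no isolated vertex in $[k]$. Let $N=N_H$ be the set of neighbors of the root, $E=E_H$ the set of edges within $[k]$, and $e(H)=|N|+|E|$. The density of $H$ at node $\ell$ is
$$\tau_\ell(H)=\frac1{(n)_k}\sum_{\phi}\prod_{u\in N}X_{\ell\phi(u)}\prod_{uv\in E}X_{\phi(u)\phi(v)},$$
where $\phi$ runs over the injections from $[k]$ to $[p]\setminus\{\ell\}$.

**Definition 1.** A *local statistic* is a finite sum $f_\ell=\sum_Hc_H\tau_\ell(H)$ over pairwise non-isomorphic rooted motifs, with fixed coefficients $c_H\ne0$ and with $N_H\neq\emptyset$ for at least one $H$.

Consider any fixed function of the edges among $\ell$ and $k$ other nodes, averaged over those $k$ nodes. If the average depends on the edges at $\ell$, it is a local statistic plus a constant. This follows by expanding the function as a multilinear polynomial.

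Let $d(H)$ be the distance in $H$ from the root to the nearest vertex of a triangle, with $d(H)=\infty$ if no triangle can be reached. Put $d=\min_Hd(H)$ and
$$a=\begin{cases}1/4,&d=0,\\ 1/3,&d=1,\\ 1/2,&d\ge2.\end{cases}\tag{3.1}$$
Every induced rooted density on three or more nodes has $d=0$, since its expansion contains a complete graph.

Viewing $f_\ell$ as a multilinear polynomial in the edges, define
$$g_{\ell i}=n\frac{\partial f_\ell}{\partial X_{\ell i}},\qquad \Lambda_\ell=\frac1n\sum_{i\ne\ell}g_{\ell i}W_{\ell i},\qquad v_\ell=\frac1n\sum_{i\ne\ell}g_{\ell i}^2 .$$
The $g_{\ell i}$ are bounded, and ${\rm Var}(\Lambda_\ell)=\rho^2v_\ell$.

An oracle who knows all edges not incident to $\ell$ can estimate $f_\ell$ without bias by substituting $Y_{\ell i}$ for $X_{\ell i}$. When $\rho\to0$, its error is $\Lambda_\ell+O_{\rm p}(\rho^2)$, by Lemma 3 below.

**Definition 2.** An estimator $\tilde f_\ell$ has the *oracle property* if
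$$\sup_{X\in\mathcal X_p}\mathbb E|\tilde f_\ell-f_\ell-\Lambda_\ell|=o(\rho).$$

### 3.2. A new estimator.

We estimate each $\tau_\ell(H)$ separately. Fix $\ell$ and label the other nodes $1,\dots,n$. Let $x=(X_{\ell i})$, $y=(Y_{\ell i})$ and $w=y-x$, and let $A$ be the adjacency matrix of the other nodes. Splitting and debiasing their part of the release gives matrices
$$Y^{(r)}=A+W^{(r)},\qquad r=1,\dots,4.$$
They are independent of each other and of $y$. Their noise entries are centered and bounded by $C\sigma$.

**Step 1: a pilot network.** Choose a symmetric $L\in[0,1]^{n\times n}$ with zero diagonal such that
$$\|Y^{(1)}-L\|\le C_1\sigma\sqrt n,\tag{3.2}$$
where $C_1$ is a large absolute constant.

If $H$ contains a 4-clique, we ask for more. Let $s=\lceil1/\rho\rceil$, and let $\mathcal U$ be the set of matrices
$$U_{ij}=\frac1{s^2}\sum_{r,t\in[s]}M^0_{rt}M^1_{ir}M^2_{it}M^3_{jr}M^4_{jt}$$
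in which all entries of $M^0,\dots,M^4$ belong to $\{-1,0,1\}$. In this case we also require $L$ to be binary and to satisfy
$$|\langle Y^{(1)}-L,U\rangle|\le C_1\rho\sqrt s\,|U|_2\quad\text{for all }U\in\mathcal U.\tag{3.3}$$
If no matrix meets the requirements, set $L=0$.

For $F\subseteq E$, let $V(F)$ be the set of endpoints of its edges, and put
$$T_F(z;B)=\frac1{(n)_k}\sum_\phi\prod_{u\in N}z_{\phi(u)}\prod_{uv\in F}B_{\phi(u)\phi(v)}\prod_{uv\in E\setminus F}L_{\phi(u)\phi(v)}.$$
We omit $B$ when $F=\emptyset$. With the residual $R=A-L$,
$$\tau_\ell(H)=\sum_{F\subseteq E}T_F(x;R).\tag{3.4}$$

**Step 2: unbiased corrections.** Call $F$ *small* if $V(F)$ is a clique of $H$ with at most three vertices. The empty set is small. If $F$ is small and is not a triangle inside $N$, set
$$\hat T_F=T_F(y;Y^{(2)}-L).$$

**Step 3: triangles inside $N$.** These occur only if $H$ contains a 4-clique. For a triple $D=(D_1,D_2,D_3)$ of diagonal binary matrices, let
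$$\Gamma_D(B_1,B_2,B_3)=n^{-3}\,{\rm tr}(D_1B_1D_2B_2D_3B_3).$$
Let $\hat R$ minimize
$$\max_D\big|\Gamma_D(B,B,B)-\Gamma_D(Y^{(2)}-L,Y^{(3)}-L,Y^{(4)}-L)\big|$$
over symmetric $B\in\{-1,0,1\}^{n\times n}$ with zero diagonal and $\|B\|\le2C_1\sigma\sqrt n$. For a triangle $F$ inside $N$, set $\hat T_F=T_F(y;\hat R)$.

All other terms of (3.4) are dropped. The estimators of $f_\ell$, $g_{\ell i}$ and $v_\ell$ are
$$\hat f_\ell=\sum_Hc_H\sum_{F\ {\rm small}}\hat T_F,\qquad \hat g_{\ell i}=n\sum_Hc_H\,\partial_iT_\emptyset(y),\qquad\hat v_\ell=\frac1n\sum_i\hat g_{\ell i}^2,$$
where $\partial_i$ is the derivative in $z_i$.

If no motif contains a 4-clique, Step 1 is a convex program and Step 3 is absent, so the estimator can be computed in polynomial time. Otherwise it uses exhaustive search.

### 3.3. Asymptotic properties and phase transitions.

#### 3.3.1. The minimax rate.

Infima below are over all estimators based on $Z$, including randomized ones.

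**Theorem 1.** *For every local statistic,*
$$\inf_{\tilde f_\ell}\sup_{X\in\mathcal X_p}\mathbb E|\tilde f_\ell-f_\ell|\asymp\min(1,\rho).$$

Thus uniformly consistent estimation is possible exactly when $\pi\gg p^{-1/2}$.

#### 3.3.2. Above the threshold.

**Theorem 2.** *Let $\pi\ge p^{-a}$, with $a$ as in (3.1), and put*
$$\delta=\begin{cases}\pi^{-3}p^{-1},&d=0,\\ \pi^{-4}p^{-3/2},&d=1,\\ 0,&d\ge2.\end{cases}$$
*For all $X\in\mathcal X_p$, $\ell\in[p]$ and $2\le q\le\log p$,*
$$\|\hat f_\ell-f_\ell-\Lambda_\ell\|_q\lesssim q^C(\rho^{3/2}+\delta),\qquad\|\hat v_\ell^{1/2}-v_\ell^{1/2}\|_q\lesssim q^C\rho.$$
*If no motif contains a 4-clique, $\rho^{3/2}$ can be replaced by $\rho^2$.*

*In particular, if $\pi\gg p^{-a}$, then $\hat f_\ell$ has the oracle property. Moreover, for each fixed $c>0$,*
$$\frac{\hat f_\ell-f_\ell}{\rho\,\hat v_\ell^{1/2}}\to\mathcal N(0,1)$$
*in distribution, uniformly over networks with $v_\ell\ge c$.*

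#### 3.3.3. At and below the threshold.

For $d\ge2$, Theorem 2 covers the entire range of consistency. The next theorem shows that the other two thresholds are also sharp.

We say that *rate-optimal Wald inference* is possible on a class of networks if there are statistics $\tilde f_\ell$ and $\tilde s>0$ such that, uniformly over the class, $\tilde s=O_{\rm p}(\rho)$ and $(\tilde f_\ell-f_\ell)/\tilde s\to\mathcal N(0,1)$ in distribution.

**Theorem 3.** *Let $d\in\{0,1\}$ and $\pi\gg p^{-1/2}$.*

*(a) If $\pi\lesssim p^{-a}$, no estimator has the oracle property. More precisely,*
$$\inf_{\tilde f_\ell}\sup_{X\in\mathcal X_p}\mathbb E|\tilde f_\ell-f_\ell-\Lambda_\ell|\gtrsim\rho.$$

*(b) If $\pi\ll p^{-a}$, there is a constant $c>0$ such that rate-optimal Wald inference is impossible on $\{X:v_\ell\ge c\}$.*

**Remark 1.** Part (b) allows standard errors larger than the oracle's by any constant factor. It does not rule out conservative intervals of length $O(\rho)$, which exist by Theorem 1 and Markov's inequality.

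**Remark 2.** The two thresholds have different causes. For $d=0$, the edge density among the neighbors of $\ell$ can be raised by order $\rho$. For $d=1$, the edge density stays fixed, and a latent geometry of dimension about $\rho^{-2}$ raises the triangle density among the neighbors by order $\rho$. Below the respective thresholds, the release does not reveal whether the structure sits on the neighbors of $\ell$ or on an unrelated set of nodes.

**Remark 3.** By (2.1), every $\pi$-private mechanism that randomizes each node pair separately can be simulated from $Z$. The lower bounds in Theorems 1 and 3(b) therefore hold for all such mechanisms, including jittering with unequal flip probabilities.

## 4. Simultaneous inference.

The moment bounds of Theorem 2 control all nodes at once.

**Theorem 4.** *For every local statistic there is a constant $C_0$ with the following property. If $\pi\gg p^{-a}\log^{C_0}p$, then for each fixed $c>0$,*
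$$\sup_{u\ge0}\bigg|\mathbb P\bigg(\max_{\ell\in[p]}\frac{|\hat f_\ell-f_\ell|}{\rho\,\hat v_\ell^{1/2}}\le u\bigg)-\{2\Phi(u)-1\}^p\bigg|\to0$$
*uniformly over networks with $\min_\ell v_\ell\ge c$.*

For $\omega\in(0,1)$, the intervals
$$\hat f_\ell\pm\rho\,\hat v_\ell^{1/2}\,\Phi^{-1}\{(1+\omega^{1/p})/2\},\qquad\ell\in[p],$$
thus have joint coverage tending to $\omega$. By Theorems 1 and 3, the exponent $a$ cannot be improved even for Wald inference at a single node.

## 5. Consequences for the $\beta$-model.

Let $\mu_1(X)$ and $\mu_2(X)$ be the averages, over pairs $i<j$ different from $\ell$, of
$$X_{\ell i}(1-X_{ij})X_{\ell j}\quad\text{and}\quad(1-X_{\ell i})X_{ij}(1-X_{\ell j}).$$
Put $\vartheta_\ell(X)=\frac12\log\{\mu_1(X)/\mu_2(X)\}$, with value zero unless both averages are positive.

The $\beta$-model has independent edges with log-odds $\theta_i+\theta_j$. For bounded parameters, $\vartheta_\ell(X)=\theta_\ell+O_{\rm p}(p^{-1/2})$, and this difference is negligible at the scale $\rho$. The estimator of Chang et al. (2024) is $\vartheta_\ell(Y)$. Hence $\vartheta_\ell(X)$ is its target when the model is not assumed to hold.

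Let $m=\lceil n\gamma^2\rceil$. Define a random network $\mathbb B(h,\varepsilon)$ as follows. The $X_{\ell i}$ are independent with mean $(1+hm^{-1/2})/2$. Given these, the other edges are independent with probabilities
$$\tfrac12\big\{1+\varepsilon m^{-1/2}(2X_{\ell i}-1)(2X_{\ell j}-1)\big\}.$$
Then $\mathbb B(h,0)$ is a $\beta$-model, and $\varepsilon$ is a local departure from it.

**Theorem 5.** *(a) If $p^{-1/2}\ll\pi\ll p^{-1/4}$, rate-optimal Wald inference for $\vartheta_\ell(X)$ is impossible on $\{X:\mu_1,\mu_2\ge1/10\}$.*

*(b) Let $\gamma^2\sqrt n\to\kappa\in(0,\infty)$. Suppose that an estimator $\tilde\vartheta$ satisfies $\sqrt m\{\tilde\vartheta-\vartheta_\ell(X)\}\to\mathcal N(0,V)$ under $\mathbb B(h,\varepsilon)$, with the same $V$ for all $(h,\varepsilon)$ in a neighborhood of the origin. Then*
$$V\ge4+2/\kappa^2.$$
*The estimator $\vartheta_\ell(Y)$ satisfies the assumption with $V=4+2/\kappa^2$.*

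The two summands are the two variance components in Theorem 1(c) of Chang et al. (2024), evaluated at zero parameters. The second is the exact cost of regularity under this misspecification. Theorem 5 makes no claim about estimators that are required to work only in an exactly specified $\beta$-model.

# Supplement

We use three standard inequalities.

**Inequality 1.** Let $P$ be a homogeneous multilinear polynomial of degree $r$ in independent centered variables bounded by $b$. If its coefficient vector has Euclidean norm $c$, then $\|P\|_q\le q^{r/2}b^rc$ for $q\ge2$.

By convexity in each variable, it suffices to consider $b$ times random signs. The bound is then Bonami's inequality (O'Donnell, 2014, Chapter 9).

**Inequality 2** (Maurey and Pisier; see Pisier, 1986). Let $v,z$ be independent standard Gaussian vectors. If $F$ is smooth and Lipschitz with $\mathbb EF(v)=0$, then
$$\mathbb Ee^{F(v)}\le\mathbb E\exp\{2z^\top\nabla F(v)\}.$$

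**Inequality 3** (Evans and Schulman, 1999). Let $\eta$ be obtained by flipping a bit $b$ with probability $(1-\gamma)/2$, independently of $(b,V)$. Then the mutual informations satisfy $I(\eta;V)\le\gamma^2I(b;V)$.

## A. Proof of Theorem 1.

We need four lemmas, proved in Section F. The first three assume $\rho\lesssim1$.

**Lemma 1.** *With probability at least $1-Ce^{-n}$, we have $\|R\|\le2C_1\rho n$. When the additional requirements of Step 1 are imposed, with the same probability we also have*
$$|\langle R,U\rangle|\le2C_1\rho\sqrt s\,|U|_2\quad\text{for all }U\in\mathcal U,\tag{A.1}$$
$$\max_D|\Gamma_D(\hat R,\hat R,\hat R)-\Gamma_D(R,R,R)|\lesssim\sigma^3/n.\tag{A.2}$$

All our estimators are bounded by $n^C$. The exceptional events therefore contribute $o(1/n)$ to any $L_q$ norm with $q\le\log p$, and we ignore them.

In the next two lemmas, $L$ and $B$ are fixed symmetric matrices with zero diagonal and entries in $[-1,1]$.

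**Lemma 2.** *Let $\|B\|\lesssim\rho n$ and $F\ne\emptyset$.*

*(a) We have $|T_F(x;B)|\lesssim\rho$ and $n^{-1}\sum_i\{n\partial_iT_F(x;B)\}^2\lesssim\rho^2$.*

*(b) If $V(F)$ is not a clique of $H$, then $|T_F(x;B)|\lesssim\rho^2$.*

*(c) If $|V(F)|\ge4$, both matrices have entries in $\{-1,0,1\}$, and $B$ satisfies (A.1), then $|T_F(x;B)|\lesssim\rho^{3/2}$.*

**Lemma 3.** *Expand $T_F(x+w;B+W^{(2)})=\sum_{J\subseteq N}\sum_{F'\subseteq F}T_{F,J,F'}$, where $J$ and $F'$ index the factors taken from $w$ and $W^{(2)}$. Then*
$$\|T_{F,J,F'}\|_q\lesssim q^C\sigma^{|J|+|F'|}n^{-|J\cup V(F')|/2}.\tag{A.3}$$
*In particular,*
$$\Big\|T_F(y;B)-T_F(x;B)-\sum_i\partial_iT_F(x;B)w_i\Big\|_q\lesssim q^C\rho^2.\tag{A.4}$$

Let $k_*$ be the largest number of nonroot vertices among the motifs. Let $K$ be a symmetric matrix indexed by $\{0,\dots,k_*\}$. Give the root the type $t_0=0$, give the other vertices independent uniform types in $[k_*]$, and put
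$$t(H,K)=\mathbb E\prod_{uv\text{ an edge of }H}K_{t_ut_v}.$$

**Lemma 4.** *If the numbers $b_H$ are not all zero, then $\sum_Hb_Ht(H,K)$ is a nonzero polynomial in the entries of $K$.*

This is a rooted form of a classical fact (Lovász, 2012, Chapter 5).

*Upper bound.* If $\rho>1$, use the estimate zero. Otherwise use $\sum_Hc_HT_\emptyset(y)$, with a pilot satisfying only (3.2). Lemma 3 gives $\|T_\emptyset(y)-T_\emptyset(x)\|_2\lesssim\rho$. By (3.4) and Lemma 2(a), $|T_\emptyset(x)-\tau_\ell(H)|\lesssim\rho$.

*Lower bound.* By Lemma 4 we can choose $K$ with entries in $(0,1)$ such that
$$\chi(K):=\sum_Hc_H|N_H|2^{-e(H)}t(H,K)\ne0.\tag{A.5}$$
In the *base model*, node $\ell$ has type $0$, the other nodes have independent uniform types, and edges are conditionally independent with probabilities $K_{t_it_j}/2$.

For the alternative, multiply the edge probabilities at $\ell$ by $1+\varepsilon\min(1,\rho)$, with a small fixed $\varepsilon>0$. By (A.5), this changes $\mathbb Ef_\ell$ by order $\varepsilon\min(1,\rho)$. In both models, summands indexed by disjoint tuples are independent. Hence ${\rm Var}(f_\ell)\lesssim1/n\ll\min(1,\rho)^2$.

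Even given the types, the Kullback–Leibler divergence between the two releases is $O\{n\gamma^2\varepsilon^2\min(1,\rho)^2\}=O(\varepsilon^2)$. For small $\varepsilon$, Pinsker's inequality and Le Cam's two-point argument give the lower bound. $\square$

## B. Proof of Theorem 2.

It suffices to treat one motif. Indeed, a motif with $d(H)>d$ requires a weaker condition on $\pi$ and has a remainder of no larger order. Condition on $Y^{(1)}$. In this proof, "of order $r$" means having $L_q$ norm $\lesssim q^Cr$.

*The empty set.* Differentiating (3.4) gives $g_{\ell i}=n\sum_F\partial_iT_F(x;R)$. For $F\ne\emptyset$, Lemma 2(a) and Inequality 1 show that
$$\sum_i\partial_iT_F(x;R)w_i\quad\text{is of order }\rho^2.\tag{B.1}$$
Together with (A.4), this shows that $\hat T_\emptyset-T_\emptyset(x)-\Lambda_\ell$ is of order $\rho^2$.

*The dropped terms.* If $F$ is not small, then either $V(F)$ is not a clique or it is a clique with at least four vertices. Lemma 2 bounds $|T_F(x;R)|$ by $C\rho^2$ in the first case and by $C\rho^{3/2}$ in the second. The second case occurs only if $H$ contains a 4-clique, and then $L$ is binary and (A.1) holds.

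*The nonempty terms of Step 2.* Expand $\hat T_F-T_F(x;R)$ by Lemma 3. The terms with $F'=\emptyset$ sum to a quantity of order $\rho^2$, by (A.4) and (B.1).

Now let $F'\neq\emptyset$. Each vertex of $J$ outside $V(F')$ contributes a factor $\rho\lesssim1$ to (A.3). The term is therefore of order
$$\sigma^{|F'|+j}n^{-|V(F')|/2},\qquad j=|N\cap V(F')|.$$
The set $V(F')$ is a clique with two or three vertices. If $d\ge1$, no two vertices of $N$ are adjacent, so $j\le1$. If $d\ge2$, no triangle meets $N$. The case $|F'|=j=3$ belongs to Step 3. We obtain the following bounds.

| | two vertices | three vertices |
|---|---|---|
| $d=0$ | $\sigma^3/n$ | $\sigma^5/n^{3/2}$ |
| $d=1$ | $\rho^2$ | $\sigma^4/n^{3/2}$ |
| $d\ge2$ | $\rho^2$ | $\rho^3$ |

When $d=0$ we have $\sigma^2\lesssim\sqrt n$, so $\sigma^5/n^{3/2}\lesssim\sigma^3/n$. Every entry is thus $O(\rho^2+\delta)$.

*The terms of Step 3.* Here $d=0$ and $L$ is binary. Fix the images of the vertices outside the triangle $F$. The other factors, and the requirement of avoiding those images, then place binary weights on the three vertices of $F$. The zero diagonals force their images to be distinct. Hence (A.2) gives
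$$|T_F(x;\hat R)-T_F(x;R)|\lesssim\sigma^3/n.$$
The matrix $\hat R$ is independent of $w$ and satisfies the hypothesis of Lemma 2(a). Conditionally on $\hat R$, both (A.4) and (B.1) apply to it. Thus $T_F(y;\hat R)-T_F(x;\hat R)$ is of order $\rho^2$.

Adding these contributions proves the first bound.

*The variance.* The quantity $n\partial_iT_\emptyset(z)$ is a sum of $|N|$ averages of the same form as $T_\emptyset$, each with one vertex fixed at $i$. The argument of Lemma 3 shows that $n\partial_iT_\emptyset(y)-n\partial_iT_\emptyset(x)$ is of order $\rho$. By Lemma 2(a), the root mean square over $i$ of $n\partial_iT_\emptyset(x)-g_{\ell i}$ is $O(\rho)$. Since
$$|\hat v_\ell^{1/2}-v_\ell^{1/2}|^2\le\frac1n\sum_i(\hat g_{\ell i}-g_{\ell i})^2,$$
Minkowski's inequality gives the second bound.

Finally, in all three cases,
$$(\rho^{3/2}+\delta)/\rho\lesssim(p^{-a}/\pi)^{1/2}.\tag{B.2}$$
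This yields the oracle property. When $v_\ell\ge c$, the variable $\Lambda_\ell/(\rho v_\ell^{1/2})$ has unit variance and is a sum of independent centered terms bounded by $Cn^{-1/2}$. The Berry–Esseen theorem completes the proof. $\square$

## C. Proof of Theorem 3.

Let $m=\lceil n\gamma^2\rceil$. Then $m\asymp\rho^{-2}\to\infty$ and $m\ll n$. Fix $\varepsilon\in(0,1/20]$.

We define two priors $\Pi_0,\Pi_1$ on networks. Under both, the edges $x_1,\dots,x_n$ at $\ell$ are independent fair bits. Under $\Pi_1$ put $\tilde x=x$. Under $\Pi_0$ let $\tilde x$ be an independent copy of $x$. Let $u_1,\dots,u_n$ be independent $\mathcal N(0,I_m)$ vectors, independent of $(x,\tilde x)$.

Given all these variables, the $A_{ij}$, $i<j$, are independent with mean $(1+M_{ij})/2$, where
$$M_{ij}=\begin{cases}\varepsilon m^{-1/2}(2\tilde x_i-1)(2\tilde x_j-1),&d=0,\\[2pt] \varepsilon\,\tilde x_i\tilde x_j\sin(u_i^\top u_j/\sqrt m),&d=1.\end{cases}$$
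Let $P_0,P_1$ be the resulting laws of $Z$. The next two lemmas are proved in Section F.

**Lemma 5.** *Under either prior, the edges among any fixed number of nodes converge in law to independent fair bits. For every motif with $d(H)\ge d$,*
$$\mathbb E_1\tau_\ell(H)-\mathbb E_0\tau_\ell(H)=b_H\varepsilon^{2d+1}m^{-1/2}+O(m^{-1}).$$
*Here $b_H\ge0$ does not depend on $\varepsilon$ or $p$, and $b_H>0$ exactly when $d(H)=d$.*

**Lemma 6.** *The total variation distance satisfies*
$${\rm TV}(P_0,P_1)^2\lesssim\begin{cases}\varepsilon\{\exp(n\gamma^4)-1\}^{1/2},&d=0,\\ \varepsilon^2\gamma^2m^2+n^2e^{-n},&d=1.\end{cases}$$

Note that $\gamma^2m^2\asymp n^2\gamma^6$. If $\pi\lesssim p^{-a}$, a small fixed $\varepsilon$ therefore gives ${\rm TV}(P_0,P_1)\le1/2$ for large $p$. If $\pi\ll p^{-a}$, the distance tends to zero.

*Preventing cancellation.* The contributions of different motifs to $f_\ell$ could cancel. We prevent this by thinning, in the spirit of the interpolation argument of Curticapean, Dell and Marx (2017). By Lemma 4, choose $K$ with entries in $(0,1)$ such that (A.5) holds and
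$$\sum_Hc_Hb_Ht(H,K)\ne0.$$
Assign independent types as in the base model, and retain each edge $ij$ with probability $K_{t_it_j}$.

A release of the thinned network can be simulated from the original release: replace each pair selected for deletion by a fresh jittering of zero. The bounds on total variation therefore hold for the thinned release jointly with the types. From now on, we use the thinned priors.

Thinning multiplies $\mathbb E\tau_\ell(H)$ by $t(H,K)$. Summands indexed by disjoint tuples remain independent, and $n^{-1/2}\ll\rho$. Hence there are numbers $\psi_0,\psi_1$ such that
$$f_\ell=\psi_j+o_{\rm p}(\rho)\ \text{ under prior }j,\qquad|\psi_1-\psi_0|\asymp\rho.\tag{C.1}$$

*The oracle term.* Let $\bar g(t)$ be the mean of $g_{\ell i}$ given $t_i=t$ in the base model. In that model $\mathbb E\{g_{\ell i}-\bar g(t_i)\}^2=O(1/n)$.

Up to $O(1/n)$, this second moment is determined by the types and edges of a bounded number of nodes. By Lemma 5 it also tends to zero under both thinned priors. Consequently,
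$$\Lambda_\ell=\frac1n\sum_i\bar g(t_i)(y_i-x_i)+o_{\rm p}(\rho).$$

The pairs $(t_i,x_i)$ are independent and have the same law as in the base model. Take expectations in that model in the identity $n^{-1}\sum_ig_{\ell i}x_i=\sum_Hc_H|N_H|\tau_\ell(H)$. Since $g_{\ell i}$ and $x_i$ are independent given $t_i$ there, we get $\mathbb E\{\bar g(t_1)x_1\}=\chi(K)$. Thus, under both priors,
$$\Lambda_\ell=\frac1n\sum_i\bar g(t_i)y_i-\chi(K)+o_{\rm p}(\rho).\tag{C.2}$$
Moreover, $v_\ell\to\mathbb E\bar g(t_1)^2\ge\chi(K)^2>0$ in probability.

*Part (a).* For any estimator $\tilde f_\ell$, put $S=\tilde f_\ell-n^{-1}\sum_i\bar g(t_i)y_i+\chi(K)$. This is computed from the release and the types. By (C.1) and (C.2),
$$S-\psi_j=\tilde f_\ell-f_\ell-\Lambda_\ell+o_{\rm p}(\rho)\quad\text{under prior }j,$$
where the last term does not depend on the estimator. The total variation distance is at most $1/2$. So, for one value of $j$, the event $|S-\psi_j|\ge|\psi_1-\psi_0|/2$ has probability at least $1/4$ under prior $j$. This proves (a).

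*Part (b).* Take $c=\chi(K)^2/2$, so that $v_\ell\ge c$ with probability tending to one under both priors. Suppose that $(\tilde f_\ell,\tilde s)$ gives rate-optimal Wald inference.

Couple the two experiments so that their releases, and hence their values of $(\tilde f_\ell,\tilde s)$, agree with probability tending to one. Let $S_0,S_1$ be the two studentized errors. Both converge in law to $\mathcal N(0,1)$, so $\mathbb E\{\Phi(S_0)-\Phi(S_1)\}\to0$.

On the other hand, with probability tending to one,
$$S_0-S_1=\{\psi_1-\psi_0+o_{\rm p}(\rho)\}/\tilde s.$$
This has the sign of $\psi_1-\psi_0$ with probability tending to one, and it is bounded away from zero in probability. Since $S_0$ is tight, $|\mathbb E\{\Phi(S_0)-\Phi(S_1)\}|$ is bounded away from zero. This is a contradiction. $\square$

## D. Proof of Theorem 4.

Put $S_\ell=\Lambda_\ell/(\rho v_\ell^{1/2})$ and $M=\binom p2$. We can write $(S_\ell)_{\ell\in[p]}=M^{-1/2}\sum_e\xi_e$, with independent centered vectors $\xi_e$ indexed by node pairs. Their coordinates are bounded by $b\asymp\sqrt p$ and have average variance one.

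Under these conditions, Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017) bounds the Gaussian approximation error over rectangles by
$$C\{b^2\log^7(pM)/M\}^{1/6}\to0.$$

Two different $\Lambda_\ell$ share only one noise variable. The covariance matrix therefore differs from $I_p$ by at most $\Delta=C/p$ in each entry. Apply the Gaussian comparison bound of Chernozhukov, Chetverikov and Kato (2013, Lemma 3.1) to the coordinates and their negatives. Replacing the covariance by $I_p$ changes the distribution function of the maximum by $O\{\Delta^{1/3}\log^{2/3}(p/\Delta)\}\to0$. This proves the assertion for $\max_\ell|S_\ell|$.

Now use Theorem 2 with $q=\log p$. The $L_q$ norm of a maximum of $p$ variables is at most $e$ times their largest $L_q$ norm. By (B.2), for a large enough $C_0$,
$$\max_\ell\bigg|\frac{\hat f_\ell-f_\ell}{\rho\hat v_\ell^{1/2}}-S_\ell\bigg|=o_{\rm p}(\log^{-1/2}p).$$
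The maximum of $p$ absolute standard normals falls in an interval of length $t$ with probability $O(t\sqrt{\log p})$ (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). The theorem follows. $\square$

## E. Proof of Theorem 5.

Under $\mathbb B(h,\varepsilon)$,
$$8\,\mathbb E\mu_1=(1+hm^{-1/2})^2(1-\varepsilon m^{-1/2}),\qquad8\,\mathbb E\mu_2=(1-hm^{-1/2})^2(1+\varepsilon m^{-1/2}).$$
Both averages have variance $O(1/n)$, and $m\ll n$. Therefore
$$\sqrt m\,\vartheta_\ell(X)\to2h-\varepsilon\quad\text{in probability}.\tag{E.1}$$

*Part (a).* Use the unthinned priors of Section C for $d=0$. We have $\Pi_1=\mathbb B(0,\varepsilon)$. Under $\Pi_0$, both averages have mean $1/8$ and variance $O(1/n)$, so $\sqrt m\,\vartheta_\ell(X)\to0$. Thus (C.1) holds for $\vartheta_\ell$. Lemma 6 and the coupling argument for Theorem 3(b) give the result.

*Part (b): the bound.* Let $P_{h,\varepsilon}$ be the law of the release. The law $P_{0,0}$ is uniform. With $\lambda=\varepsilon^2\gamma^2/m$, taking two independent copies of the edges at $\ell$ gives
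$$1+\chi^2(P_{h,\varepsilon},P_{0,0})=\mathbb E\prod_i(1+\gamma^2\omega_i)\prod_{i<j}(1+\lambda\omega_i\omega_j),$$
where the $\omega_i$ are independent signs with mean $h^2/m$.

The first product has mean at most $e^{h^2}$. Tilting by it leaves the signs independent, with a mean $\bar\omega$ satisfying $\sqrt n\,\bar\omega\to\kappa+h^2/\kappa$. The second product is at most $\exp[\lambda\{(\sum_i\omega_i)^2-n\}/2]$.

For a standard normal $z$, Hoeffding's lemma under the tilted law gives
$$\mathbb E\exp\Big\{\frac\lambda2\Big(\sum_i\omega_i\Big)^2\Big\}\le\mathbb E\exp\Big(\sqrt\lambda\,n\bar\omega z+\frac{n\lambda z^2}2\Big)=\frac1{\sqrt{1-n\lambda}}\exp\Big\{\frac{\lambda n^2\bar\omega^2}{2(1-n\lambda)}\Big\}.$$
Since $n\lambda\to\varepsilon^2$, for small $(h,\varepsilon)$ we obtain
$$\limsup_{p\to\infty}\log\{1+\chi^2(P_{h,\varepsilon},P_{0,0})\}\le h^2+\kappa^2\varepsilon^2/2+O(h^4+\varepsilon^4).$$

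By (E.1), $\sqrt m\,\tilde\vartheta$ converges to $\mathcal N(2h-\varepsilon,V)$. The $\chi^2$ divergence decreases under data processing and is lower semicontinuous under weak convergence. Hence $V>0$ and
$$(2h-\varepsilon)^2/V\le h^2+\kappa^2\varepsilon^2/2+O(h^4+\varepsilon^4).$$
Take $(h,\varepsilon)=t(2,-2/\kappa^2)$ and let $t\to0$. This gives $V\ge4+2/\kappa^2$.

*Part (b): attainment.* Expand $\mu_1(Y)$ and $\mu_2(Y)$ around $X$. By the bound (A.3), all random terms are $O_{\rm p}(\rho^2)$ except the terms linear in $w$ and the cubic terms. Those are $O_{\rm p}(\rho)$, because $\sigma^3/n\asymp\rho$.

Under $\mathbb B(h,\varepsilon)$, both averages tend to $1/8$. The derivatives $n\partial\mu_1/\partial x_i$ and $n\partial\mu_2/\partial x_i$ tend in mean square to $1/2$ and $-1/2$. Taylor expansion of the logarithm gives
$$\vartheta_\ell(Y)-\vartheta_\ell(X)=\frac4n\sum_iw_i-8\binom n2^{-1}\sum_{i<j}w_iW_{ij}w_j+o_{\rm p}(\rho).$$
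Multiplied by $\sqrt m$, the first term converges to $\mathcal N(0,4)$.

Given $X$ and $w$, the second term is a sum of independent centered variables, and $|w_i|/\sigma\to1$ uniformly in $i$. By Lyapunov's theorem, $\sqrt m$ times this term converges conditionally to $\mathcal N(0,2/\kappa^2)$. The conditional limit does not depend on $(X,w)$, so the two limits are independent. $\square$

## F. Proofs of Lemmas 1–6.

### F.1. Proof of Lemma 1.

Each $W^{(r)}$ has operator norm at most $C\sigma\sqrt n$ with probability at least $1-Ce^{-n}$ (Vershynin, 2018, Section 4.4).

The set $\mathcal U$ has at most $3^{s^2+4sn}\le3^{5sn}$ elements. For each of them, $\langle W^{(1)},U\rangle$ is sub-Gaussian with variance proxy $C\sigma^2|U|_2^2/n^2$. By Hoeffding's inequality and a union bound, $L=A$ satisfies (3.2) and (3.3) with probability at least $1-Ce^{-n}$. The triangle inequality gives the bound on $\|R\|$ and (A.1).

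For (A.2), condition on $Y^{(1)}$ and write
$$\begin{aligned}&\Gamma_D(R+W^{(2)},R+W^{(3)},R+W^{(4)})-\Gamma_D(R,R,R)\\&\quad=\Gamma_D(W^{(2)},R+W^{(3)},R+W^{(4)})+\Gamma_D(R,W^{(3)},R+W^{(4)})+\Gamma_D(R,R,W^{(4)}).\end{aligned}$$
Each term has the form $n^{-3}{\rm tr}(W^{(r)}G)$, with $G$ independent of $W^{(r)}$. When the other two matrices have operator norm $O(\sigma\sqrt n)$, we have $\|G\|_F\lesssim\sigma^2n^{3/2}$.

Conditionally, the term is then sub-Gaussian with variance proxy $C\sigma^6/n^3$. A union bound over the $8^n$ choices of $D$ bounds all these terms by $C\sigma^3/n$. Since $R$ is feasible in Step 3, (A.2) follows. $\square$

### F.2. Proof of Lemma 2.

Dropping injectivity changes $T_F$ and $n\partial_iT_F$ by $O(1/n)=O(\rho^2)$. We may therefore treat the images $i_1,\dots,i_k$ as independent and uniform on $[n]$. Write $\mathbb E_u$ for averaging over $i_u$ only.

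Let $h$ be a product of some of the factors in $T_F$, including a factor $B_{i_ui_v}$. Then
$$\|\mathbb E_uh\|_2\le\|B\|/n\lesssim\rho.\tag{F.1}$$
To see this, fix all indices except $i_u$ and $i_v$. No other factor involves both of them. So $\mathbb E_uh$, as a function of $i_v$, is obtained by applying $B/n$ to a vector bounded by one and multiplying by a function bounded by one.

*(a)* The first bound follows from (F.1). Next, $n\partial_iT_F$ is a sum over $u\in N$ of terms $\mathbb E(h\mid i_u=i)$, where $h$ omits the factor $x_{i_u}$. Choose $v\in V(F)\setminus\{u\}$. The $L_2$ norm of such a term is at most $\|\mathbb E_vh\|_2\lesssim\rho$.

*(b)* Choose $u,v\in V(F)$ that are not adjacent in $H$. Let $h_u$ and $h_v$ be the products of the factors involving $i_u$ and $i_v$, respectively. No factor involves both indices. Hence
$$|T_F|\le\mathbb E\big(|\mathbb E_uh_u|\,|\mathbb E_vh_v|\big)\lesssim\rho^2$$
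by Cauchy–Schwarz and (F.1).

*(c)* We use a two-sample version of Maurey's sampling method. Relabel the vertices so that $12\in F$ and $3,4\in V(F)$. Write the integrand as $B_{i_1i_2}h(i_1,\dots,i_k)$.

Draw $i_5,\dots,i_k$, $c_1,\dots,c_s$ and $c'_1,\dots,c'_s$ independently and uniformly from $[n]$, and set
$$U_{ij}=\frac1{s^2}\sum_{r,t\in[s]}h(i,j,c_r,c'_t,i_5,\dots,i_k).$$
No factor of $h$ involves both $i$ and $j$, and each involves at most two indices. Thus $U\in\mathcal U$ for every draw. Also, $T_F=\mathbb E\langle B,U\rangle$.

Expand $\mathbb E|U|_2^2$ as an average over pairs $(r,t),(r',t')$. Identical pairs contribute at most $s^{-2}$. If $r\ne r'$, average first over $c_r$ and $c_{r'}$. By Cauchy–Schwarz and (F.1), the term is at most $\|\mathbb E_3h\|_2^2\lesssim\rho^2$. Here (F.1) applies because vertex $3$ lies on an edge of $F$ other than $12$. If $t\ne t'$, use vertex $4$ in the same way.

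It follows that $\mathbb E|U|_2^2\lesssim s^{-2}+\rho^2\lesssim\rho^2$. Finally, (A.1) gives
$$|T_F|\lesssim\rho\sqrt s\;\mathbb E|U|_2\lesssim\rho^{3/2}.\qquad\square$$

### F.3. Proof of Lemma 3.

Let $r=|J\cup V(F')|$. By injectivity, $T_{F,J,F'}$ is a homogeneous multilinear polynomial of degree $|J|+|F'|$ in independent centered variables bounded by $C\sigma$. It has at most $n^r$ monomials. Each arises from $O(n^{k-r})$ injections, so its coefficient is $O(n^{-r})$.

Inequality 1 now gives (A.3). The expression in (A.4) is the sum of the terms with $F'=\emptyset$ and $|J|\ge2$, each of which has $L_q$ norm $\lesssim q^C\rho^{|J|}$. $\square$

### F.4. Proof of Lemma 4.

Among the motifs with $b_H\ne0$, choose $H$ with the most vertices. Consider the monomial $\prod K_{uv}$ over the edges of $H$. It has a positive coefficient in $t(H,K)$.

Suppose it occurs in $t(H',K)$ with $b_{H'}\neq0$. Then a map that preserves the root, and sends nonroot vertices to nonroot vertices, carries the edges of $H'$ bijectively onto those of $H$. No nonroot vertex is isolated, so this map takes the vertices of $H'$ onto those of $H$. By maximality it is a bijection, and hence an isomorphism. The monomial therefore cannot cancel. $\square$

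### F.5. Proof of Lemma 5.

Expanding the product of the edge probabilities gives
$$\mathbb E\tau_\ell(H)=2^{-e(H)}\sum_{F\subseteq E}\mathbb E\Big(\prod_{ij\in F}M_{ij}\,\Big|\,x_i=1\text{ for }i\in N\Big).\tag{F.2}$$

*The case $d=0$.* Terms with $|F|\ge2$ are $O(1/m)$. A single edge contributes $\varepsilon m^{-1/2}$ under $\Pi_1$ if both its ends lie in $N$. In all other cases it contributes zero. Thus $b_H$ is $2^{-e(H)}$ times the number of triangles containing the root.

*The case $d=1$.* Let $S$ be a symmetric matrix with signs $S_{ij}=\pm1$ on the edges of $F$ and zeros elsewhere. With $\iota^2=-1$,
$$\begin{aligned}\mathbb E\exp\Big(\frac{\iota}{\sqrt m}\sum_{ij\in F}S_{ij}u_i^\top u_j\Big)&=\det(I-\iota S/\sqrt m)^{-m/2}\\&=e^{-|F|/2}\Big\{1-\frac{\iota\,{\rm tr}S^3}{6\sqrt m}+O(m^{-1})\Big\}.\end{aligned}$$
Here ${\rm tr}S^3/6$ is the sum, over the triangles of $F$, of the products of their three signs.

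Multiply by $(2\iota)^{-|F|}\prod_{ij\in F}S_{ij}$ and sum over all choices of signs. For $F\neq\emptyset$ this gives
$$\mathbb E\prod_{ij\in F}\sin(u_i^\top u_j/\sqrt m)=e^{-3/2}m^{-1/2}\,\mathbf 1\{F\text{ is a triangle}\}+O(m^{-1}).$$

If $d(H)\ge1$, each triangle has at most one vertex in $N$. For a triangle that has one, the conditional probability that $\tilde x=1$ at all three vertices is $1/4$ under $\Pi_1$ and $1/8$ under $\Pi_0$. For the other triangles, both probabilities are $1/8$. By (F.2), $b_H$ is $2^{-e(H)-3}e^{-3/2}$ times the number of triangles meeting $N$.

In both cases, $\mathbb E\{\prod_{ij\in F}(2A_{ij}-1)\mid x\}=O(m^{-1/2})$ for every fixed nonempty $F$. This proves the convergence to independent fair bits. $\square$

### F.6. Proof of Lemma 6.

Write the release in signs: $\eta_i=2Z_{\ell i}-1$, and $\zeta_{ij}=2Z_{ij}-1$ for $i,j\in[n]$. The vector $\eta$ is uniform. The law $P_0$ is the product of the marginals of $\eta$ and $\zeta$ under $P_1$.

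#### F.6.1. The case $d=0$.

Let $\mathcal L_0,\mathcal L_1$ be the densities of $P_0,P_1$ with respect to the uniform law, and take $L_2$ norms under that law. Then $\mathcal L_0$ is the average of $\mathcal L_1$ over $\eta$. Hence
$$4\,{\rm TV}(P_0,P_1)^2\le\|\mathcal L_1-\mathcal L_0\|_2^2=\|\mathcal L_1\|_2^2-\|\mathcal L_0\|_2^2.$$

Put $\lambda=\varepsilon^2\gamma^2/m\le\varepsilon^2/n$ and $\Psi(\omega)=\prod_{i<j}(1+\lambda\omega_i\omega_j)$. Let $\mathbb E_{(b)}$ denote expectation over independent signs $\omega_i$ with mean $b$.

Given $\eta$, the signs $2x_i-1$ are independent with means $\gamma\eta_i$. The product of two conditionally independent copies of such a sign has mean $\gamma^2$. Therefore
$$\|\mathcal L_1\|_2^2=\mathbb E_{(\gamma^2)}\Psi,\qquad\|\mathcal L_0\|_2^2=\mathbb E_{(0)}\Psi\ge1.$$
By Cauchy–Schwarz, the square of their difference is at most ${\rm Var}_{(0)}(\Psi)\{(1+\gamma^4)^n-1\}$. Moreover,
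$${\rm Var}_{(0)}(\Psi)\le\mathbb E_{(0)}\exp\Big\{\lambda\Big(\sum_i\omega_i\Big)^2\Big\}-1\le(1-2\varepsilon^2)^{-1/2}-1\lesssim\varepsilon^2.$$
This proves the first bound.

#### F.6.2. The case $d=1$: reduction to a divergence bound.

Here neither law need be close to uniform, so we bound the mutual information $I(\eta;\zeta)={\rm KL}(P_1,P_0)$ directly.

Let $G_j$ be the law of signs on the pairs of $[j]$ that, given $u_1,\dots,u_j$, are independent with means $\gamma\varepsilon\sin(u_r^\top u_t/\sqrt m)$. Let $\mathcal D_j$ be its Kullback–Leibler divergence from the uniform law. Put $\Delta_j=\mathcal D_j-\mathcal D_{j-1}$, with $\mathcal D_0=0$.

Thus $\Delta_j$ equals $(j-1)\log2$ minus the conditional entropy of the last row given the rest of the array. In particular, $\Delta_j\ge0$.

The sequence $\Delta_j$ is nondecreasing. Indeed, delete a vertex other than the last from an array on $j+1$ vertices. This removes one sign from the last row, which lowers its conditional entropy by at most $\log2$. It also removes some conditioning, which cannot lower the entropy. Hence $n\Delta_n\le\mathcal D_{2n}$.

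Work under $\Pi_1$, and let $x_{-i}$ be $x$ without its $i$th coordinate. The $\eta_i$ are independent, and $\eta_1,\dots,\eta_{i-1}$ are obtained from $x_{-i}$ by independent flips. The chain rule, data processing and Inequality 3 give
$$I(\eta;\zeta)=\sum_iI(\eta_i;\zeta,\eta_1,\dots,\eta_{i-1})\le\sum_iI(\eta_i;\zeta,x_{-i})\le\gamma^2\sum_iI(x_i;\zeta\mid x_{-i}).$$

Let $\zeta_{i\cdot}$ be row $i$ and let $\zeta^{-i}$ be the rest of $\zeta$. Given $x_{-i}$, the array $\zeta^{-i}$ is independent of $x_i$. Writing ${\rm Ent}$ for Shannon entropy,
$$I(x_i;\zeta\mid x_{-i})=I(x_i;\zeta_{i\cdot}\mid x_{-i},\zeta^{-i})\le(n-1)\log2-{\rm Ent}(\zeta_{i\cdot}\mid x,\zeta^{-i}).$$
Suppose $x$ has $j$ ones. Given $x$, the array on those $j$ nodes has law $G_j$, and all other entries are independent fair signs. The entropy deficit of row $i$ is then $\Delta_j$ or zero, and so is at most $\Delta_n$. We conclude that
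$${\rm KL}(P_1,P_0)\le\gamma^2n\Delta_n\le\gamma^2\mathcal D_{2n}.$$
By Pinsker's inequality, it remains to prove
$$\mathcal D_{2n}\lesssim\varepsilon^2m^2+n^2e^{-n}.\tag{F.3}$$

#### F.6.3. Proof of (F.3).

Put $n'=2n$ and $c=1/200$. Let $(u_i')$ be an independent copy of $(u_i)$, and set
$$h_{ij}=\sin(u_i^\top u_j/\sqrt m)\,\sin(u_i'^\top u_j'/\sqrt m).$$
Let $\mathcal E$ be the event that the matrix with rows $u_1,\dots,u_{n'}$ has operator norm at most $3\sqrt{n'}$. Define $\mathcal E'$ likewise. Since $m\le n'$, the Gaussian norm bound gives $\mathbb P(\mathcal E^c)\le e^{-n}$ (Davidson and Szarek, 2001).

We claim that
$$\mathbb E\Big[\mathbf 1_{\mathcal E\cap\mathcal E'}\exp\Big(\frac{cm}{n'}\sum_{i<j}h_{ij}\Big)\Big]\le2e^{Cm^2}.\tag{F.4}$$

Assume this for the moment. Split $G_{2n}$ according to whether $\mathcal E$ occurs. Convexity of the divergence and the inequality ${\rm KL}\le\log(1+\chi^2)$ give
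$$\mathcal D_{2n}\le\log\mathbb E\Big[\exp\Big(\varepsilon^2\gamma^2\sum_{i<j}h_{ij}\Big)\,\Big|\,\mathcal E\cap\mathcal E'\Big]+Cn^2e^{-n}.$$
The ratio of $\varepsilon^2\gamma^2$ to $cm/n'$ is at most $2\varepsilon^2/c\le1$. Jensen's inequality and (F.4) then give (F.3).

It remains to prove (F.4). We begin with an elementary bound. Call a random vector $\xi$ *1-sub-Gaussian* if $\mathbb Ee^{t^\top\xi}\le e^{|t|^2/2}$ for all $t$. If $\xi,\xi'$ are independent and 1-sub-Gaussian, and $\|G\|\le1/2$, then with a standard Gaussian vector $z$,
$$\mathbb Ee^{\xi^\top G\xi'}\le\mathbb Ee^{z^\top G\xi'}\le\mathbb Ee^{|G^\top z|^2/2}=\det(I-GG^\top)^{-1/2}\le e^{\|G\|_F^2}.\tag{F.5}$$

*Decoupling.* For a uniformly random subset $\mathcal I\subseteq[n']$ with complement $\mathcal J$,
$$\sum_{i<j}h_{ij}=2\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I,\,j\in\mathcal J}h_{ij}.$$
By Jensen's inequality it suffices to fix $\mathcal I$ and bound
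$$\mathbb E\Big[\mathbf 1_{\mathcal F}\exp\Big(\frac{2cm}{n'}\sum_{i\in\mathcal I,\,j\in\mathcal J}h_{ij}\Big)\Big],\tag{F.6}$$
where $\mathcal F\supseteq\mathcal E\cap\mathcal E'$ imposes the two norm bounds only on the rows in $\mathcal J$.

*Integrating over $\mathcal I$.* Condition on the rows in $\mathcal J$, and assume $\mathcal F$. The exponential in (F.6) has conditional mean $\mathcal M^{|\mathcal I|}$, where
$$\mathcal M=\mathbb E_{v,v'}\exp\Big\{\frac{2cm}{n'}\sum_{j\in\mathcal J}\sin(v^\top u_j/\sqrt m)\sin(v'^\top u'_j/\sqrt m)\Big\}$$
and $v,v'$ are independent standard Gaussian vectors. Put
$$\xi_j=\cos(v^\top u_j/\sqrt m)\,u_j,\qquad\xi'_j=\cos(v'^\top u'_j/\sqrt m)\,u'_j,\qquad B=\sum_{j\in\mathcal J}\xi_j\xi_j'^\top.$$
On $\mathcal F$ we have $\|B\|\le9n'$.

Apply Inequality 2 first in $v$ and then in $v'$. At each step the exponent is odd in the relevant vector, so it has mean zero. With independent standard Gaussian vectors $z,z'$, this gives
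$$\mathcal M\le\mathbb E\exp(8c\,z^\top Bz'/n')\le\mathbb E_{v,v'}\exp(64c^2\|B\|_F^2/n'^2).$$
The second inequality is (F.5), which applies because $72c\le1/2$. Since $|\mathcal I|\le n'$, Jensen's inequality yields
$$\mathcal M^{|\mathcal I|}\le\mathbb E_{v,v'}\exp(\lambda^2\|B\|_F^2/2),\qquad\lambda^2=128c^2/n'.\tag{F.7}$$

*Integrating over $\mathcal J$.* Fix $v,v'$, and let $\Omega$ be an independent $m\times m$ standard Gaussian matrix. A Gaussian change of mean gives
$$\mathbb E_\Omega\big[e^{\lambda\,{\rm tr}(\Omega^\top B)}\mathbf 1\{\lambda\|\Omega\|\le\tfrac12\}\big]=e^{\lambda^2\|B\|_F^2/2}\,\mathbb P_\Omega\big(\lambda\|\Omega+\lambda B\|\le\tfrac12\big).$$
We have $\mathbb E\|\Omega\|\le2\sqrt m$, so $\|\Omega\|\le4\sqrt m$ with probability at least $1/2$. In that case, on $\mathcal F$,
$$\lambda\|\Omega+\lambda B\|\le4\sqrt{128}\,c+1152c^2<\tfrac12.$$
Therefore
$$\mathbf 1_{\mathcal F}\,e^{\lambda^2\|B\|_F^2/2}\le2\,\mathbb E_\Omega\Big[\mathbf 1\{\lambda\|\Omega\|\le\tfrac12\}\prod_{j\in\mathcal J}e^{\lambda\xi_j^\top\Omega\xi'_j}\Big].\tag{F.8}$$

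Now average over the rows in $\mathcal J$. The right side no longer involves $\mathcal F$, and for fixed $v,v'$ the vectors $\xi_j,\xi'_j$ are all independent. Each is symmetric in distribution, and its projections are bounded in absolute value by those of a standard Gaussian vector. Each is therefore 1-sub-Gaussian.

By (F.5), the mean of the right side of (F.8) is at most
$$2\,\mathbb E\exp(n'\lambda^2\|\Omega\|_F^2)=2(1-256c^2)^{-m^2/2}.$$
Together with (F.6) and (F.7), this proves (F.4) and completes the proof of Lemma 6. $\square$
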